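# Identification at Rest: Learning Continuously Evolving Causal Mechanisms without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for changing causal mechanisms usually require that the changes be labeled or that the mechanism take finitely many values. A mechanism that drifts unobserved through a continuum meets neither requirement. We show that, under nondegeneracy conditions, such systems are identifiable from unlabeled sequences if all mechanisms agree at one state, as transitions of the form $\sigma(Wz)$ do at the origin. The mixing function, the noise density and the law of the hidden mechanism process are all unknown and nonparametric. Under a memory condition, the latent variables are identified up to an affine map. For LeakyReLU transitions, two consecutive observations identify them up to permutation and scaling, however the mechanism evolves. When mechanisms are convex combinations of $K$ atoms, we also identify $K$ and every atomic causal graph, even if pure regimes have probability zero. Finally, we find the exact capacity in latent dimension $d$. For generic atoms, the law of the mixing trajectory is identifiable if and only if $K\le d+1$ or at most $d$ atoms are active at a time.

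## 1. Introduction

Causal representation learning (CRL) asks when the variables that drive a system can be recovered from entangled measurements. In a time series, the mechanism linking these variables may itself move. A disease progresses and a machine wears, and neither stays long in a regime that anyone could label.

Fan, Zhang and Cheng (2026) gave such systems a geometric model, TRACE. The latent state follows $z_t=\sigma(W_tz_{t-1})+\epsilon_t$, and $W_t$ travels through a simplex whose $K$ vertices are *atomic mechanisms*. Their representation is learned from labeled data collected at each vertex, so the transitions play no part in identifying it. They list the need for pure-regime labels, a known $K$, and the capacity bound $K\le d+1$ among their limitations.

This leaves a basic question: **can the latent variables, the atoms and the motion between them be identified from unlabeled transitions alone?** There are two obstacles. First, averaging over a hidden mechanism destroys the conditional independence on which temporal CRL relies. Second, the average is a continuous mixture with an unknown kernel. It has no finite list of components that two competing models could be forced to match.

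**Our Approach.** We use an unexploited feature of the TRACE parameterization: at $z=0$, every mechanism gives the same output. One step after this *rest state*, the system shows pure noise. One step after a nearby state, the mechanism enters to first order only through its mean, and it tilts the noise density by a linear function of the noise score. The data therefore reveal the score as a function of the observation. A uniqueness theorem from convex geometry then converts the score into latent coordinates. The rest state need not be known in advance. It can be found as a place where the process forgets its past or, for LeakyReLU, as the point where the transition law has a kink in every direction.

**Contributions.** **(1) Latent variables.** We prove label-free identifiability under a hidden continuum of mechanisms with unknown noise and nonparametric mixing (Theorems 4.1 and 4.3). **(2) Atoms.** We identify their number and their graphs, with no bound on $K$ (Theorem 4.4). **(3) Trajectories.** We determine exactly how many atoms may be active if the trajectory law is to be identifiable (Theorems 4.5 and 4.6). **(4) Necessity.** We show that the rest state cannot be dropped from the model class (Proposition 4.7).

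## 2. Related Work

**Causal Representation Learning.** Observed auxiliary variables give identifiability by forcing a linear relation between the statistics of two models (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Our score identity is an infinitesimal version of that step. Yao et al. (2022), on whom TRACE builds, need conditional independence given the past and the domain. Hälvä et al. (2021) allow general hidden temporal structure, but their components are mutually independent and so have no causal edges. For a fixed mechanism, identification with an unknown noise density goes back to Matzkin (2008); see also Duffy and Mavroeidis (2026).

**Hidden Regimes.** Labels can be removed when the regimes are finite in number (Hälvä & Hyvärinen, 2020; Song et al., 2023). Following Kivva et al. (2022), Balsells-Rodas et al. (2024; 2026a) treat Gaussian regimes with piecewise affine mixing. The closest result is that of Balsells-Rodas et al. (2026b), who allow diffeomorphic mixing for finitely many sticky, separated Gaussian regimes. Like them, we compare histories with a common endpoint. They invert a $K\times K$ linear system, which is unavailable for a continuum. They also allow state feedback and regime-dependent variances, which we do not. Hu and Shum (2012) treat a continuous hidden Markov state under operator injectivity conditions, but do not unmix the observations.

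**Random Coefficients and Infinite Mixtures.** Recovering coefficient laws by deconvolution is classical (Beran & Hall, 1992; Arellano & Bonhomme, 2012). So is the use of observations at which a random coefficient drops out (Graham & Powell, 2012). In these works the regressors are observed. Lee (2025) shows that identification can fail in dynamic panels. Le et al. (2026) construct indistinguishable mixing measures from differential operators that annihilate a kernel. Theorem 4.6(a) uses their construction. Because our kernel is not smooth, we obtain the operator by holonomic elimination (Bernstein, 1972; Zeilberger, 1990). Our main external tool is the uniqueness theorem for moment measures (Cordero-Erausquin & Klartag, 2015), which to our knowledge has not been used in CRL.

## 3. Problem Formulation

### 3.1 Generative Model

We observe $x_0,\dots,x_T$, generated by

$$z_t=F_t(z_{t-1})+\epsilon_t,\qquad x_t=g(z_t),\qquad z_t\in\mathbb R^d. \tag{1}$$

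The mechanisms $F=(F_1,\dots,F_T)$ are hidden random maps. Their joint law need not be Markov, stationary or finite-dimensional. A *model* is a system (1) that satisfies the following conditions.

- **A1 (Mixing).** $g$ is a locally bi-Lipschitz homeomorphism from $\mathbb R^d$ onto a set $\mathcal X\subset\mathbb R^p$.
- **A2 (Mechanisms).** The $F_t$ are Lipschitz with a deterministic constant and have one-sided directional derivatives $F_t'(z;v)$.
- **A3 (Rest State).** $F_t(0)=0$.
- **A4 (Noise).** The $\epsilon_t$ are i.i.d., independent of $(z_0,F)$, and have an admissible density $q=e^{-\psi}$.
- **A5 (Initial State).** Given $F$, the state $z_0$ has a positive $C^1$ density $\rho_F$. Both $\rho_F$ and $\nabla\rho_F$ are bounded by a deterministic constant.

We call $q$ *admissible* if $\psi\in C^2$, $\nabla q$ is bounded, and

$$\psi(y)=\psi_C(y_C)+\sum_{i\notin C}\psi_i(y_i)$$

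for some $C\subset\{1,\dots,d\}$. Here $\psi_C$ is strictly convex, and each $\psi_i'$ is strictly monotone on every interval complementary to some locally finite set. This covers dependent strictly log-concave noise, including all nondegenerate Gaussians. It also covers independent Student, logistic or finite Gaussian-mixture coordinates.

If $F_t(r)=c$ for deterministic $r$ and $c$, shifting the state and the noise gives A3. Condition A5 holds automatically if $z_0$ comes from an earlier step of (1), as it does in a stationary system.

### 3.2 Mechanism Parameterization

A *rectifier model* has $F_t(z)=\sigma(W_tz)$, where the $W_t$ are bounded random matrices and $\sigma(s)=\max(s,\lambda s)$ acts coordinatewise. The slope $\lambda\in(0,1)$ is fixed. An *atomic model* is a rectifier model with

$$W_t=W(\alpha(t)),\qquad W(\alpha)=\sum_{k=0}^{K-1}\alpha_kW^{(k)},\qquad \alpha(t)\in\Delta^{K-1}.$$

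This is the parameterization of Fan et al. (2026, Section 3.2). In atomic models, A4 and A5 are read with the path $\alpha$ in place of $F$. We write $K_{\rm active}$ for an almost sure bound on the number of nonzero entries of each $\alpha(t)$.

**Assumption 3.1 (Visible Atoms).** For every $k$:

1. the $k$-th vertex of the simplex lies in the support of some $\alpha(t)$;
2. for some $z$, the point $W^{(k)}z$ lies outside the convex hull of $\{W^{(j)}z:j\ne k\}$.

Some condition like the first is needed, since otherwise the simplex could be enlarged freely. It resembles separability in matrix factorization (Donoho & Stodden, 2003). It holds for Dirichlet weights, under which a pure regime never occurs.

### 3.3 Problem Statement

Two models are *equivalent* if they have the same $\mathcal X$ and the same law of $x_{0:T}$. (Equality of the sets $\mathcal X$ is automatic when both are closed.) We mark the second model with tildes and put $h=\tilde g^{-1}\circ g$. The latent dimensions agree by invariance of domain. We ask what $h$ can be, and whether the atoms and the trajectory law must coincide.

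## 4. Identifiability Theory

We treat the latent variables first, then the atoms and trajectories, and then the limits of both results. All proofs are in Appendix A.

For a history $u=(z_0,\dots,z_{t-1})$, let $\mathbb E_u$ denote expectation over the mechanisms given $u$, and let $p_t(\cdot\mid u)$ be the conditional density of $z_t$. Both have continuous versions (Appendix A.1). The subscript $0$ denotes conditioning on $z_0=0$, which has no effect if $z_0$ is independent of $F$.

### 4.1 Identifiability of Latent Causal Variables

Call $a$ an *agreement state* at time $t$ if $F_t(a)$ is almost surely constant.

**Theorem 4.1 (Label-Free Identifiability).** *Suppose the true model satisfies two conditions at some time $t$.*

- ***(Memory)*** *If $p_t(\cdot\mid u)$ is the same for all histories $u$ ending at $a$, then $a$ is an agreement state.*
- ***(Response)*** *For each agreement state $a$, there is a history $u$ ending at $a$ such that the vectors $\mathbb E_uF_t'(a;v)$, $v\in\mathbb R^d$, span $\mathbb R^d$.*

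*Then every equivalent model has $h(z)=Az+b$ with $A$ invertible, and $\tilde\epsilon_t$ has the law of $A\epsilon_t$ plus a constant.*

The competing model is subject only to A1–A5. Suppose in addition that both noises have independent coordinates and that at most one true coordinate is Gaussian. Then $A$ is a scaled permutation, by the Darmois–Skitovich theorem (Comon, 1994).

The memory condition says that wherever the mechanism matters, the earlier past helps to predict the next step. Gradual evolution provides this.

**Lemma 4.2 (Continuity Implies Memory).** *Let $F_t(z)=\sigma(W_tz)$ with $W_t$ bounded. Here $\sigma$ may be any Lipschitz activation with $\sigma(0)=0$ and positive left and right derivatives everywhere. Assume that $\nabla\psi(0)=0$ and that $\nabla^2\psi(0)$ is invertible. Suppose that for some $t$ with $4\le t\le T$:*

1. *$\mathbb E_0W_t$ is invertible;*
2. *every linear functional $\ell$ with $\operatorname{Var}_0\ell(W_t)>0$ has $\operatorname{Cov}_0(\ell(W_t),W_{t-2})\neq0$.*

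*Then both conditions of Theorem 4.1 hold.*

The lemma covers linear, tanh and LeakyReLU dynamics. By Cauchy–Schwarz, its second hypothesis holds whenever these functionals satisfy

$$\mathbb E_0\big(\ell(W_t)-\ell(W_{t-2})\big)^2<\operatorname{Var}_0\ell(W_t).$$

It thus suffices that the mechanism move less in two steps than its overall spread. For rectifier models, no temporal condition is needed.

**Theorem 4.3 (Arbitrary Evolution).** *Consider two equivalent rectifier models with $T\ge1$. Suppose that $\nabla^2\psi(0)$ and $\mathbb E_0W_1$ are invertible in the true model. Then $h(z)=Az$, and $\tilde\epsilon_t$ has the law of $A\epsilon_t$.*

*Suppose also that, for all $i\ne k$ and all $W,W'$ in the support of $W_1$, row $i$ of $W$ and row $k$ of $W'$ are linearly independent. Then $A$ is a permutation matrix times a positive diagonal matrix.*

The row condition holds if all mechanisms are close enough to one invertible matrix. It also holds if they have positive diagonals and the union of their graphs has no two-cycle. The noise may be Gaussian with constant variance, and its coordinates may be dependent.

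### 4.2 Recovery of Atoms and Mixing Trajectories

**Theorem 4.4 (Atomic Mechanisms).** *Consider two equivalent atomic models that satisfy Assumption 3.1. Suppose the true model satisfies all hypotheses of Theorem 4.3. Then $\tilde K=K$ and, after relabeling, $\tilde W^{(k)}=AW^{(k)}A^{-1}$ for every $k$.*

All atomic causal graphs are therefore identified up to one common permutation of the variables.

**Theorem 4.5 (Trajectory Law).** *For each $d$ and $K$ there is a proper algebraic set of dictionaries $(W^{(k)})_k$ outside which the following holds. In the setting of Theorem 4.4, suppose that*

$$K\le d+1,\qquad\text{or}\qquad K_{\rm active}\le d\ \text{ in both models}. \tag{2}$$

*Then the two models have the same joint law of $(\alpha(1),\dots,\alpha(T),x_{0:T})$.*

In particular, the posterior of the whole trajectory is identified. At the population level, a learner without labels attains the same Bayes risk, for every loss, as one who is told the mixing function, the noise, the atoms and the trajectory law.

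### 4.3 Limits of Identifiability

**Theorem 4.6 (Exact Capacity).** *Let $K\ge d+2$. Fix the mixing function and a Gaussian noise law.*

*(a) Fix any dictionary, let $T\ge d+1$, and let $z_0$ be independent of $\alpha$. Let $\Phi$ be a face of the simplex with at least $d+2$ vertices. Suppose the trajectory law dominates a positive multiple of Lebesgue measure on a nonempty open set $U\subset\Phi^T$. Then infinitely many other trajectory laws with the same support give the same law of $x_{0:T}$.*

*(b) For almost every dictionary and every $T\ge1$, there are two equivalent models with that dictionary and $K_{\rm active}=d+1$ whose trajectory laws differ. Both satisfy the first part of Assumption 3.1.*

So (2) is the exact boundary. In (a), the set $U$ may contain only arbitrarily slow paths, so no positive speed limit restores exact identification. Part (b) uses the dependence between $z_0$ and $\alpha$ that A5 permits.

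**Proposition 4.7 (The Rest State Is Needed).** *For every $d$ there is a model satisfying the hypotheses of Theorem 4.1 with the following property. For every $\zeta\in C_c^\infty((-1,1)^d;\mathbb R^d)$ and all sufficiently small $\varepsilon$, there is an equivalent system with $h=\mathrm{id}+\varepsilon\zeta$ that satisfies A1, A2, A4 and A5.*

**Remark 4.8 (Where the Bottleneck Lies).** For $d\ge2$ and any $K$, the conditions on the dictionary in Theorem 4.4 hold on a nonempty open set. To see this, take atoms near the identity whose first columns are in strictly convex position. The capacity bound therefore limits only the trajectory law. Fan et al. observed empirically that the number of active atoms is what binds, and proposed $K_{\rm active}\le d+1$. For exact identification with a large dictionary, the threshold is one lower. Theorem 4.6 does not exclude approximate tracking of slow paths.

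**Remark 4.9 (One Sequence).** If the observed process is stationary and ergodic, one infinite sequence determines the law of $x_{0:T}$. The identifiability results then apply to a single unlabeled recording.

## 5. Method

The theory justifies a two-stage procedure at the population level.

**Stage 1: Representation Learning.** Fit (1) to unlabeled sequences by maximum likelihood, treating the mechanism path as latent and enforcing $F_t(0)=0$. Removing the biases from a LeakyReLU transition network enforces this constraint. If the class contains the true model, every minimizer of the Kullback–Leibler divergence reproduces the observed law, and Section 4 applies. By Proposition 4.7, a perfect fit without the constraint can remain entangled.

**Stage 2: Trajectory Inference.** Report the fitted posterior of $\alpha$. Under the hypotheses of Theorem 4.5, it equals the true posterior up to relabeling of the atoms.

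## 6. Conclusion

A state at which all mechanisms agree can replace domain labels. It yields the latent variables under a hidden continuum of mechanisms and unknown noise. In the atomic model it also yields the atoms and, exactly within the capacity (2), the law of the trajectories.

**Limitations.** We prove identifiability and give neither rates nor experiments. The proofs use histories near an agreement state, which may be rare in data. We assume one lag, no observation noise, a noise law common to all mechanisms, and no feedback from the noise to later mechanisms. We do not know whether the memory condition can be removed from Theorem 4.1 in general.

## A. Proofs

### A.1 Background

We use three published results.

**(B1) Moment measures** (Cordero-Erausquin & Klartag, 2015, Proposition 1 and Theorem 2). Let $\psi,\varphi:\mathbb R^n\to\mathbb R$ be convex, with $e^{-\psi}$ and $e^{-\varphi}$ probability densities. If the law of $\nabla\psi$ under $e^{-\psi}$ equals the law of $\nabla\varphi$ under $e^{-\varphi}$, then $\varphi=\psi(\cdot-y_0)$ for some $y_0$.

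**(B2) Cosine transform** (Schneider, 2014, Section 3.5). An even finite signed measure $\nu$ on the unit sphere is determined by the function $z\mapsto\int|\theta\cdot z|\,\nu(d\theta)$.

**(B3) Holonomic growth** (Bernstein, 1972; Oaku, 2013, Sections 1–2 of the arXiv version). Let $\kappa$ be the indicator of $\{f_1>0,\dots,f_m>0\}$, where the $f_i$ are real polynomials on $\mathbb R^n$. The distributions $y^\gamma\partial^\beta\kappa$ with $|\gamma|+|\beta|\le r$ span a space of dimension $O(r^n)$.

An admissible $q$ is Lipschitz and integrable, so it is bounded and vanishes at infinity. For $u=(z_0,\dots,z_{t-1})$, put

$$\Lambda_u=\rho_F(z_0)\prod_{s=1}^{t-1}q\big(z_s-F_s(z_{s-1})\big).$$

Bayes' rule gives

$$\mathbb E_u[\,\cdot\,]=\frac{\mathbb E[\Lambda_u\,\cdot\,]}{\mathbb E\Lambda_u},\qquad p_t(y\mid u)=\mathbb E_u\,q\big(y-F_t(z_{t-1})\big).$$

We record four elementary facts.

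**(E1)** The weight $\Lambda_u$ is positive, bounded and continuous in $u$. Hence the posterior $\mathbb P_u$ has the same null sets as the prior and is continuous in $u$ in total variation. Also, $p_t$ is positive and jointly continuous.

**(E2)** A compactly supported probability measure $\mu$ is determined by $q*\mu$. Indeed, the Fourier transform of $q$ is nonzero near the origin, and that of $\mu$ is entire.

**(E3)** For equivalent models, there is a continuous positive version $J$ of $|\det Dh|$ such that

$$p_t(y\mid u)=\tilde p_t\big(h(y)\mid h(u)\big)\,J(y)\qquad\text{for all }y,u. \tag{3}$$

Here $h$ acts on each entry of $u$. To see this, apply the Lipschitz change of variables formula to the densities of $z_{0:t}$ and $z_{0:t-1}$, which gives (3) almost everywhere. The ratio of the two conditional densities is continuous and almost everywhere equal to a function of $y$. It therefore does not depend on $u$, and we take it as $J$.

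**(E4)** The vectors $\nabla\psi(y)$ span $\mathbb R^d$, since $q$ cannot be constant along a direction. For fixed $y$, as $x\to0$,

$$q(y-x)/q(y)=1+\nabla\psi(y)\cdot x+O(|x|^2). \tag{4}$$

### A.2 The Score Determines the Coordinates

**Lemma A.1 (Score Rigidity).** *Let $q$ and $\tilde q$ be admissible, and let $h$ be a homeomorphism of $\mathbb R^d$ that carries $q$ to $\tilde q$. Suppose that*

$$\nabla\psi(y)=A^\top\nabla\tilde\psi(h(y))\quad\text{for all }y$$

*for some matrix $A$. Then $h$ is affine.*

*Proof.* By (E4), $A$ is invertible. Write $S=\nabla\psi$, $\tilde S=\nabla\tilde\psi$ and $B=A^{-\top}$, so that $\tilde S\circ h=BS$.

**Step 1: Strictly convex potentials.** Suppose both potentials are strictly convex. Let $y\sim q$. Then $A^{-1}h(y)$ has density $e^{-\varphi}$, where $\varphi(x)=\tilde\psi(Ax)-\log|\det A|$. Moreover,

$$\nabla\varphi(A^{-1}h(y))=\nabla\psi(y).$$

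By (B1), $\varphi=\psi(\cdot-y_0)$. Since $\nabla\psi$ is injective, $A^{-1}h(y)=y+y_0$. This step did not use the invertibility of $h$.

**Step 2: Separating the other coordinates.** We turn to the general case. If some $\psi_i'$ is monotone, it is strictly increasing, because $e^{-\psi_i}$ is integrable. Move all such $i$ into $C$, and let $I$ be the set of remaining indices. Define $\tilde C$ and $\tilde I$ likewise.

For $i\in I$, the set $\Theta_i$ of local extrema of $\psi_i'$ is nonempty and locally finite. The map $S$ fails to be locally injective exactly on the union of the hyperplanes $\{y_i=\tau\}$ with $i\in I$ and $\tau\in\Theta_i$. Since $\tilde S\circ h=BS$, the map $h$ sends this union onto its counterpart for $\tilde S$.

Fix $i\in I$ and $\tau\in\Theta_i$. By Baire's theorem, some $h_j$ with $j\in\tilde I$ is constant on a nonempty relatively open set $U\subset\{y_i=\tau\}$. Then $\sum_{k\ne i}B_{jk}S_k$ is constant on $U$. The map $(S_k)_{k\ne i}$ is injective on an open part of $U$, so its image has interior in $\mathbb R^{d-1}$ by invariance of domain. Hence $B_{jk}=0$ for $k\ne i$, and

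$$\tilde\psi_j'(h_j(y))=B_{ji}\,\psi_i'(y_i)\quad\text{for all }y,\qquad B_{ji}\ne0. \tag{5}$$

The assignment $i\mapsto j$ is injective. Exchanging the two densities gives $|I|=|\tilde I|$, so it is a bijection.

The level sets of $\tilde\psi_j'$ are discrete, and hyperplanes are connected. By (5), $h_j$ therefore depends only on $y_i$. The same argument applied to $h^{-1}$ shows that $y_i$ depends only on $h_j(y)$. Thus $h_j$ is a homeomorphism of the line.

**Step 3: These coordinates transform affinely.** The map $h_j$ carries the marginal $q_i$ to $\tilde q_j$. Comparing distribution functions shows that it is $C^1$ with $\tilde q_j(h_j)\,h_j'=\pm q_i$, for a fixed sign. By (5),

$$(\tilde q_j\circ h_j)'=-\tilde\psi_j'(h_j)\,\tilde q_j(h_j)\,h_j'=\pm B_{ji}\,q_i'.$$

Both densities vanish at infinity, so $\tilde q_j\circ h_j=\pm B_{ji}q_i$. Hence $h_j'=1/B_{ji}$.

**Step 4: The convex block.** Let $y\sim q$ and $w=h(y)$. The block $w_{\tilde C}$ is independent of $w_{\tilde I}$, and so of $y_I$. Therefore

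$$\nabla\tilde\psi_{\tilde C}(w_{\tilde C})=B_{\tilde CC}\,S_C(y_C)+B_{\tilde CI}\,S_I(y_I)$$

is independent of $y_I$. The block $y_C$ is also independent of $y_I$, and distinct translates of a probability law are distinct. So the last term is almost surely constant, and by continuity it is constant. The range of $S_I$ has interior, which forces $B_{\tilde CI}=0$.

Since $\nabla\tilde\psi_{\tilde C}$ is injective, $w_{\tilde C}$ is a function of $y_C$ alone. The matrix $B_{\tilde CC}$ is invertible, so Step 1 shows that this function is affine. ∎

### A.3 Proof of Theorem 4.1: Label-Free Identifiability

**Lemma A.2 (Matched States).** *Consider two equivalent models and put $a=h^{-1}(0)$. Suppose that $F_t(a)=c$ almost surely. Suppose also that, for some history $u$ ending at $a$, the vectors $m(v)=\mathbb E_uF_t'(a;v)$ span $\mathbb R^d$. Then $h$ is affine, and $\tilde\epsilon_t$ has the law of $h(c+\epsilon_t)$.*

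*Proof.* We have $p_t(y\mid u)=q(y-c)$ and, by A3, $\tilde p_t(\cdot\mid h(u))=\tilde q$. By (3), $h$ carries $q(\cdot-c)$ to $\tilde q$.

For $s>0$, let $u_s$ be $u$ with its last entry replaced by $a+sv$. Dividing two instances of (3) cancels the Jacobian:

$$\frac{p_t(y\mid u_s)}{q(y-c)}=\frac{\tilde p_t(h(y)\mid h(u_s))}{\tilde q(h(y))}.$$

By (4), (E1) and bounded convergence, the left side is

$$1+s\,\nabla\psi(y-c)\cdot m(v)+o(s).$$

By A1–A3, $\tilde F_t(h(a+sv))=O(s)$ with a deterministic constant. The right side is therefore

$$1+s\,\nabla\tilde\psi(h(y))\cdot\tilde m_s+O(s^2),\qquad \tilde m_s=s^{-1}\,\tilde{\mathbb E}_{h(u_s)}\tilde F_t(h(a+sv)).$$

The vectors $\tilde m_s$ are bounded and do not depend on $y$. Let $\tilde m(v)$ be a limit point as $s\downarrow0$. Then

$$\nabla\psi(y-c)\cdot m(v)=\nabla\tilde\psi(h(y))\cdot\tilde m(v)\quad\text{for all }y.$$

Choosing $d$ directions with linearly independent $m(v)$ gives $\nabla\psi(y-c)=A^\top\nabla\tilde\psi(h(y))$ for some matrix $A$. The density $q(\cdot-c)$ is admissible, so Lemma A.1 applies. ∎

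*Proof of Theorem 4.1.* Let $a=h^{-1}(0)$. For every history $u$ ending at $a$, (3) and A3 give $p_t(y\mid u)=\tilde q(h(y))J(y)$. This does not depend on $u$, so $a$ is an agreement state by the memory condition. The response condition supplies the remaining hypothesis of Lemma A.2. ∎

### A.4 Proof of Lemma 4.2: From Continuity to Memory

**Step 1: Memory.** Suppose $p_t(\cdot\mid u)$ is the same for all $u$ ending at $a$. The activation is strictly increasing, so by (E2) the law of $W_ta$ under $\mathbb P_u$ does not depend on $u$. Consider the histories

$$u=(0,\dots,0,\,sv,\,y,\,a).$$

For $s=0$ and $y=0$ we have $\mathbb P_u=\mathbb P_0$, because a step taken from the rest state carries no information about $F$. Fix $i$ and let $\xi=(W_ta)_i-\mathbb E_0(W_ta)_i$. Then $\mathbb E_u\xi=0$ for all these histories. Explicitly,

$$\mathbb E_0\Big[\xi\;q\big(y-\sigma(sW_{t-2}v)\big)\;q\big(a-\sigma(W_{t-1}y)\big)\Big]=0\qquad\text{for all }s,v,y.$$

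Take the right derivative at $s=0$ for $v$ and for $-v$, and subtract. As $s\downarrow 0$, the quotient $(\sigma(sx)-\sigma(-sx))/s$ tends to $(\sigma_+'(0)+\sigma_-'(0))x$, and this factor is positive. Hence

$$\nabla q(y)\cdot\mathbb E_0\Big[\xi\,W_{t-2}v\;q\big(a-\sigma(W_{t-1}y)\big)\Big]=0.$$

Put $y=\tau e$, divide by $\tau$, and let $\tau\to0$. Since $\nabla\psi(0)=0$, we obtain

$$q(0)\,q(a)\;e^\top\nabla^2\psi(0)\,\mathbb E_0[\xi W_{t-2}]\,v=0\qquad\text{for all }e,v.$$

Thus $\mathbb E_0[\xi W_{t-2}]=0$. The second hypothesis and (E1) give $\xi=0$ almost surely. This holds for each $i$, so $a$ is an agreement state.

**Step 2: Response.** At an agreement state, $W_ta$ equals a constant vector $c$. Take $u=(0,\dots,0,a)$, so that $\mathbb P_u=\mathbb P_0$. With $m$ as in Lemma A.2,

$$m(v)-m(-v)=\operatorname{diag}\big(\sigma_+'(c_i)+\sigma_-'(c_i)\big)\,(\mathbb E_0W_t)\,v.$$

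These vectors span $\mathbb R^d$. ∎

### A.5 Proof of Theorem 4.3: Arbitrary Evolution

The rectifier is positively homogeneous and satisfies

$$\sigma(x)-\sigma(-x)=(1+\lambda)x,\qquad \sigma(x)+\sigma(-x)=(1-\lambda)|x|,\qquad |\sigma(x)|+|\sigma(-x)|=(1+\lambda)|x|. \tag{6}$$

Let $m(v)=\mathbb E_0\sigma(W_1v)$, which is Lipschitz and positively homogeneous. Because $\mathbb E_0W_1$ is invertible, the first identity shows that the vectors $m(v)$ span $\mathbb R^d$. For the same reason, the second shows that $m(v)+m(-v)\neq0$ for $v\ne0$. By (4) and (E1),

$$p_1(y\mid z)/q(y)=1+\nabla\psi(y)\cdot m(z)+o(|z|). \tag{7}$$

Put $b=h(0)$.

**Step 1: $h^{-1}$ is differentiable at $b$.** Choose $v_1,\dots,v_d$ with linearly independent $m(v_i)$. For $s>0$, define

$$R_i(y)=\frac{p_1(y\mid sv_i)}{p_1(y\mid0)},\qquad \tilde R_i(w)=\frac{\tilde p_1(w\mid h(sv_i))}{\tilde p_1(w\mid b)}.$$

Both maps are $C^1$, and $R=\tilde R\circ h$ by (3). The $y$-gradient of $q(y-x)/q(y)$ at $y=0$ is $\nabla^2\psi(0)x+o(|x|)$. Hence

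$$\nabla R_i(0)=s\,\nabla^2\psi(0)\,m(v_i)+o(s).$$

For small $s$, the map $R$ is thus a local $C^1$ diffeomorphism at $0$. So $h^{-1}=R^{-1}\circ\tilde R$ is $C^1$ near $b$.

**Step 2: The rest states match.** Suppose $b\neq0$. By Step 1,

$$z(\tau):=h^{-1}((1+\tau)b)=\tau v+o(\tau),$$

and $v\ne0$ because $h$ is locally Lipschitz. For $|\tau|<1$, homogeneity gives

$$\tilde p_1(w\mid(1+\tau)b)=\frac{\tilde{\mathbb E}\big[\tilde\rho_{\tilde F}((1+\tau)b)\;\tilde q\big(w-(1+\tau)\sigma(\tilde W_1b)\big)\big]}{\tilde{\mathbb E}\,\tilde\rho_{\tilde F}((1+\tau)b)}.$$

By A4 and A5, this is differentiable at $\tau=0$. By (3), so is $p_1(y\mid z(\tau))$ for each $y$. Equating its two one-sided derivatives, computed from (7), gives

$$\nabla\psi(y)\cdot\big(m(v)+m(-v)\big)=0\quad\text{for all }y.$$

This contradicts (E4). Hence $b=0$. Lemma A.2, with $t=1$ and $a=c=0$, now gives $h(z)=Az$ and the statement about the noise.

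**Step 3: $A$ has nonnegative entries.** By (3) and (E2), the law of $A\sigma(sW_1z)$ under $\mathbb P_{sz}$ equals the law of $\sigma(s\tilde W_1Az)$ under $\tilde{\mathbb P}_{sAz}$. Divide by $s$ and let $s\downarrow0$, using (E1). Write $A_j$, $w_j$ and $\tilde w_j$ for the $j$-th rows of $A$, $W_1$ and $\tilde W_1A$, and put $Y^\pm=\sigma(\pm W_1z)$. Under $\mathbb P_0$ and $\tilde{\mathbb P}_0$ respectively,

$$A_j\cdot Y^\pm\overset{d}{=}\sigma(\pm\tilde w_j\cdot z). \tag{8}$$

Adding the means for the two signs and using (6) gives

$$\sum_iA_{ji}\,\mathbb E_0|w_i\cdot z|=\tilde{\mathbb E}_0|\tilde w_j\cdot z|\quad\text{for all }z. \tag{9}$$

Let $\nu_i$ be the symmetrized law of $w_i/|w_i|$, weighted by $|w_i|$, and define $\tilde\nu_j$ likewise. By (9) and (B2), $\sum_iA_{ji}\nu_i=\tilde\nu_j\ge0$. The $\nu_i$ are nonzero because $\mathbb E_0W_1$ is invertible. They are mutually singular by the row condition. So every $A_{ji}\ge0$.

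**Step 4: Each row has one nonzero entry.** By (8), (6) and (9),

$$\sum_\pm\mathbb E_0|A_j\cdot Y^\pm|=(1+\lambda)\,\tilde{\mathbb E}_0|\tilde w_j\cdot z|=\sum_\pm\sum_iA_{ji}\,\mathbb E_0|Y_i^\pm|.$$

The triangle inequality $|A_j\cdot Y^+|\le\sum_iA_{ji}|Y_i^+|$ is therefore an equality almost surely. Suppose $A_{ji}A_{jk}>0$ with $i\ne k$. Then, almost surely, $(w_i\cdot z)(w_k\cdot z)\ge0$ for all rational $z$. This is impossible for linearly independent $w_i$ and $w_k$. As $A$ is invertible, it is a permutation matrix times a positive diagonal matrix. ∎

### A.6 Proofs of Theorems 4.4 and 4.5: Atoms and Trajectories

The matrix $A$ of Theorem 4.3 commutes with $\sigma$. Replace $\tilde z_t$ by $A^{-1}\tilde z_t$ and $\tilde W^{(k)}$ by $A^{-1}\tilde W^{(k)}A$. The two models then share $g$, $q$ and the law of $z_{0:T}$.

*Proof of Theorem 4.4.* Fix $z$, $t$ and a history $u$ ending at $z$. By (E2) and the injectivity of $\sigma$, the law of $W_tz$ under $\mathbb P_u$ is the same in both models. By (E1), its support is $\{Wz:W\in\operatorname{supp}W_t\}$. Take the convex hull of the union of these supports over $t$. The first part of Assumption 3.1 gives

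$$\operatorname{conv}\{W^{(k)}z\}_k=\operatorname{conv}\{\tilde W^{(j)}z\}_j\quad\text{for all }z.$$

Fix $k$. By the second part, $W^{(k)}z$ is a vertex of this polytope for all $z$ in a nonempty open set. That set is therefore covered by the finitely many subspaces $\ker(W^{(k)}-\tilde W^{(j)})$, so one of them is $\mathbb R^d$. Thus every true atom is an atom of the second model, and the converse holds by symmetry. Within each model the atoms are distinct, again by the second part. ∎

*Proof of Theorem 4.5.* The models now share their dictionary. If $K\le d+1$, let $\mathcal A$ be the simplex. Otherwise let $\mathcal A$ be the union of its faces with $d$ vertices.

**Step 1: One noiseless step determines the weights.** We claim that, for a generic dictionary, each $\alpha\in\mathcal A$ satisfies

$$\{\beta\in\mathcal A:\ W(\beta)z=W(\alpha)z\}=\{\alpha\}\quad\text{for almost every }z. \tag{10}$$

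Let $K\le d+1$. Exclude the dictionaries whose points $W^{(k)}z$ are affinely dependent for every $z$. They form a proper algebraic set. For any other dictionary, these points are affinely independent for almost every $z$, which gives (10).

Let $K\ge d+2$. For a set $G$ of $d$ indices and $k\notin G$, let $V_{G,k}(z)$ be the determinant with columns $(1,W^{(j)}z)$ for $j\in G$, followed by $(1,W^{(k)}z)$. Exclude a dictionary if, for some $G$ and some disjoint set $G'$ of at most $d$ indices, the polynomials $\{V_{G,k}\}_{k\in G'}$ are linearly dependent.

For each pair $(G,G')$ this condition is algebraic. To see that it is proper, let the atoms in $G$ be $0$ and the maps $z\mapsto z_1e_i$ for $i<d$. Let the atoms in $G'$ be distinct maps of the form $z\mapsto z_je_d$. The polynomials are then $\pm z_1^{d-1}z_j$, which are linearly independent.

Now suppose that $\beta$ is supported in $G$ and $W(\beta)z=W(\alpha)z$. Then

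$$\sum_{k\notin G}\alpha_kV_{G,k}(z)=0.$$

Unless $\alpha$ is supported in $G$, the left side is a nonzero polynomial, so $z$ lies in a null set. If $\alpha$ is supported in $G$, then $\beta=\alpha$ whenever some $V_{G,k}(z)\neq0$. There are finitely many sets $G$, so (10) follows.

Let $D(z,y)$ be the lexicographically first $\beta\in\mathcal A$ with $\sigma(W(\beta)z)=y$, when one exists. This map is Borel because $\mathcal A$ is compact. Put $M_t=\sigma(W_tz_{t-1})$. Given the path $\alpha$, the state $z_{t-1}$ has a density. By (10), in both models,

$$\alpha(t)=D(z_{t-1},M_t)\quad\text{almost surely}. \tag{11}$$

**Step 2: Backward deconvolution.** Let $L_t$ be the law of $(z_{0:t},\alpha(t+1),\dots,\alpha(T))$. The models share $L_T$. Suppose they share $L_t$ for some $t\ge1$, and put

$$H=(z_{0:t-1},\alpha(t+1),\dots,\alpha(T)).$$

We have $z_t=M_t+\epsilon_t$, and $\epsilon_t$ is independent of $(H,M_t)$. Given $H$, the variable $M_t$ is bounded. Applying (E2) conditionally on $H$ shows that the models share the law of $(H,M_t)$. By (11), they share $L_{t-1}$.

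By induction they share $L_0$, which is the joint law of $z_0$ and the whole path. Together with (1), this determines the joint law of the path and the observations. ∎

### A.7 Proof of Theorem 4.6: Exact Capacity

**Part (a).** Use affine coordinates $\alpha\in\mathbb R^N$ on $\Phi^T$, and write $z=z_{0:T}\in\mathbb R^M$. We may assume that $U$ lies in the interior of $\Phi^T$. Since $T\ge d+1$,

$$N\ge(d+1)T>d(T+1)=M.$$

The conditional density of $z_{1:T}$ extends to the continuous function

$$\kappa(\alpha,z)=\prod_{t=1}^Tq\big(z_t-\sigma(W(\alpha(t))z_{t-1})\big)\quad\text{on }\mathbb R^{N+M}.$$

The entries of $W(\alpha(t))z_{t-1}$ are polynomials. Split the space according to the signs of those that are not identically zero. Since $q$ is Gaussian, $\kappa$ is almost everywhere a finite sum of terms $e^P\mathbf 1_E$, where $P$ is a polynomial and $E$ is a set as in (B3).

The growth bound in (B3) is preserved by finite sums. It is also preserved by multiplication by $e^P$, because $\partial(e^Pf)=e^P(\partial f+f\,\partial P)$ changes $r$ by at most a constant factor. Hence the distributions $\alpha^\gamma\partial_\alpha^\beta\kappa$ with $|\gamma|+|\beta|\le r$ span a space of dimension $O(r^{N+M})$.

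There are $\binom{r+2N}{2N}$ such pairs $(\gamma,\beta)$, and $2N>N+M$. For large $r$ the distributions are therefore linearly dependent. So $\mathcal D\kappa=0$ for some nonzero differential operator $\mathcal D$ in $\alpha$, whose coefficients are real polynomials in $\alpha$ alone.

The adjoint $\mathcal D^*$ is nonzero and has polynomial coefficients. We can thus choose $\chi\in C_c^\infty(U)$ with $\nu=\mathcal D^*\chi\ne0$. Test $\mathcal D\kappa=0$ against $\chi(\alpha)\zeta(z)$ for arbitrary test functions $\zeta$. By continuity,

$$\int\kappa(\alpha,z)\,\nu(\alpha)\,d\alpha=0\quad\text{for all }z.$$

Integrating over $z_{1:T}$ gives $\int\nu=0$. For all small $\varepsilon$, adding $\varepsilon\nu$ to the trajectory law produces a probability law with the same support and the same law of observations.

**Part (b).** Choose a face $\Phi$ with $d+2$ vertices. For almost every dictionary, there is a state $z^*$ at which any $d+1$ of the corresponding points $W^{(k)}z^*$ are affinely independent.

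Choose an interior point of $\Phi$ whose image $y^*$ under $\alpha\mapsto W(\alpha)z^*$ avoids the images of all faces with at most $d$ vertices. This is possible because those images are null sets. The fibre over $y^*$ in $\Phi$ is a segment. Its endpoints lie in the relative interiors of two distinct facets $\Phi_1$ and $\Phi_2$.

Let $J_i(z)$ be the absolute Jacobian of $\alpha\mapsto W(\alpha)z$ on $\Phi_i$. Let $\zeta$ and $\chi$ be nonnegative smooth bumps supported sufficiently near $z^*$ and $y^*$. Define measures on $\mathbb R^d\times\Phi_i$ by

$$\eta_i(dz,d\alpha)=\zeta(z)\,\chi(W(\alpha)z)\,J_i(z)\,dz\,d\alpha.$$

The map $(z,\alpha)\mapsto(z,W(\alpha)z)$ sends both measures to $\zeta(z)\chi(y)\,dz\,dy$.

In the first model, let $z_0$ be standard Gaussian and let each $\alpha(t)$ be uniform on the union of all faces with $d+1$ vertices, all independently. In the second, add $\varepsilon(\eta_1-\eta_2)$ to the law of $(z_0,\alpha(1))$ and keep the later weights independent. For small $\varepsilon>0$, this is a probability law with the same support, and it satisfies A5. The law of $(z_0,W_1z_0)$ is unchanged, so the models are equivalent. The probability that $\alpha(1)\in\Phi_1$ has increased. ∎

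### A.8 Proof of Proposition 4.7: Necessity of the Rest State

**Step 1: The true model.** Let

$$q(y)=\prod_i\tfrac14(1+|y_i|)e^{-|y_i|},\qquad \mathcal D=\prod_i(1-\partial_i^2)^2.$$

The density $q$ is admissible. Each factor is the convolution of two Laplace densities, so $\mathcal Dq=\delta_0$.

Let $\epsilon_t\sim q$, let the $b_t$ be i.i.d. uniform on $[-3,3]^d$, let $z_0$ be standard Gaussian, and let $(W_t)$ satisfy the two hypotheses of Lemma 4.2. Take all of these independent, and set

$$z_t=\tanh(W_tz_{t-1})+(b_t+\epsilon_t).$$

The total noise $b_t+\epsilon_t$ has independent coordinates. Their density is even and $C^2$, with bounded first derivative and negative second derivative at $0$. On each of $(-\infty,-3]$, $[-3,3]$ and $[3,\infty)$, it agrees with an entire function that is not an exponential. Its score is therefore piecewise strictly monotone, and the noise is admissible. By Lemma 4.2, this model satisfies the hypotheses of Theorem 4.1.

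**Step 2: Absorbing the deformation.** For $m\in[-1,1]^d$, let $\mu_m$ be the uniform density on $m+[-3,3]^d$, and let $p_m=q*\mu_m$. The function $p_m(y)$ is smooth in $(m,y)$ on $[-1,1]^{2d}$.

For small $\varepsilon$, the map $h=\mathrm{id}+\varepsilon\zeta$ is a diffeomorphism. Let $h_\#p_m$ be the image density and put $r_m=h_\#p_m-p_m$. This function is smooth in $(m,y)$, is supported in a fixed compact subset of $(-1,1)^d$, and has integral zero. Each of its derivatives is $O(\varepsilon)$, uniformly in $m$. For small $\varepsilon$,

$$\tilde\mu_m=\mu_m+\mathcal Dr_m$$

is thus a probability density on $m+[-3,3]^d$ that is smooth and bounded away from zero there. Moreover, $q*\tilde\mu_m=p_m+r_m=h_\#p_m$.

**Step 3: The competing system.** Let $\Gamma(m,\cdot)$ be the map from the uniform law on $[-3,3]^d$ to $\tilde\mu_m$ given by successive conditional quantiles. By the implicit function theorem, $\Gamma$ is smooth on $[-1,1]^d\times[-3,3]^d$. Define

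$$\tilde F_t(w)=\Gamma\big(\tanh(W_th^{-1}(w)),\,b_t\big),\qquad \tilde q=q,\qquad \tilde g=g\circ h^{-1},\qquad \tilde z_0=h(z_0).$$

This system satisfies A1, A2, A4 and A5. Given $(W_t)$, both $\tilde z_t$ and $h(z_t)$ are Markov chains with the same initial law. From a state $w$, both have transition density $h_\#p_m$ with $m=\tanh(W_th^{-1}(w))$. The two systems are therefore equivalent. ∎
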